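# On the Teaching Dimension of VC Classes of Translates

Claude

*Autonomous unpublished manuscript*

## Abstract

The *teaching dimension* (TD) of a concept class $\mathcal{C} \subseteq \{0,1\}^n$ is the number of labeled examples that a teacher needs, in the worst case, to single out a target concept. Simon and Zilles [SZ15] asked whether its recursive variant (RTD) is linear in the VC dimension (VCD). The worst case was recently shown to be quadratic. In this paper, we show that the linear bound does hold, even for TD, when the concepts are the translates of a single concept.

Let $\mathcal{C}$ consist of all rotations of a binary string or, more generally, of one orbit of an abelian group acting on the domain. We prove that $\text{TD}(\mathcal{C}) = O(d)$, where $d = \text{VCD}(\mathcal{C})$ and the constant is absolute. The best previous bound in terms of $d$ was the $O(d^2)$ bound of Hu et al. [HWLW17]. Our result extends to finite families of translates of a set in an infinite abelian group, and it gives $\text{RTD}(\mathcal{C}) = O(rd)$ for classes made of $r$ orbits.

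We also show that the bound is optimal up to the constant factor. It fails if the number of orbits is unrestricted, and it fails for a single orbit if the group is only assumed to be nilpotent.

## 1 Introduction

Learning from random examples and learning from a teacher are governed by different combinatorial parameters, and it is natural to ask when the two have the same cost. For random examples the relevant parameter is the VC dimension. A class $\mathcal{C} \subseteq \{0,1\}^n$ *shatters* $Y \subseteq [n]$ if all $2^{|Y|}$ patterns occur among the projections $c|_Y$, $c \in \mathcal{C}$, and $\text{VCD}(\mathcal{C})$ is the largest size of a shattered set.

A teacher, in contrast, chooses the examples. A set $S \subseteq [n]$ is a *teaching set* for $c \in \mathcal{C}$ if no other concept of $\mathcal{C}$ agrees with $c$ on $S$. Give each concept a smallest teaching set. The largest of their sizes is the *teaching dimension* $\text{TD}(\mathcal{C})$ [GK95], and we write $\text{TS}_{\min}(\mathcal{C})$ for the smallest. The *recursive teaching dimension* [ZLHZ11, DFSZ14] lies between the two:
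$$\text{RTD}(\mathcal{C}) = \max_{\emptyset \neq \mathcal{B} \subseteq \mathcal{C}} \text{TS}_{\min}(\mathcal{B}).$$

No function of $d = \text{VCD}(\mathcal{C})$ bounds $\text{TD}(\mathcal{C})$. For RTD, Chen, Cheng and Tang [CCT16], building on [Kuh99, MSWY15], proved the first such bound, and Hu et al. [HWLW17] lowered it to $O(d^2)$. Three recent papers [CLW26, BCIM26, HS26] show that $d^2$ is the right order. The bound $O(d)$ proposed in [SZ15] therefore requires additional structure. It is known, for example, for intersection-closed classes [Kuh99, DFSZ14] and for stars and connected sets in graphs [Sim25].

Symmetry has so far been a source of hard examples. Warmuth's class, with $\text{RTD} = 3$ and $\text{VCD} = 2$, consists of the rotations of two strings. Chen, Cheng and Tang found a class with $\text{RTD} = 5$ and $\text{VCD} = 3$ by confining a SAT solver to rotation-invariant classes, and their class consists of the rotations of nine strings. Such a description can be very short while the class is arbitrarily large. This raises the question of how hard to teach a class of this kind can be.

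**Definition 1.** A *commutative monoid on $[n]$* is a set $M$ of pairwise commuting maps $[n] \to [n]$ that contains the identity and is closed under composition. We write $x+g$ for the image of $x$ under $g$, write $g+h$ for composition, and write $0$ for the identity. The *orbit* of $c \in \{0,1\}^n$ is
$$\{c_g : g \in M\}, \quad \text{where } c_g(x) = c(x+g).$$
If $M$ is a group, we call the orbit a *translation class*.

Translation classes include the rotations of a string, the translates of a shape on a discrete torus, the neighborhoods in a Cayley graph of an abelian group, and the shifts $x \mapsto f(x \oplus g)$ of a Boolean function. They also include the models $(x,b) \mapsto \psi(\langle \theta, x\rangle + b)$ over a finite field, for any fixed binary link function $\psi$. All concepts of a translation class are equally hard to teach, so $\text{TS}_{\min} = \text{RTD} = \text{TD}$ for these classes.

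**Example 2.** Let $n$ be even and let $\mathcal{C}$ consist of the rotations of $1^{n/2}0^{n/2}$. The concepts are arcs of a cycle, so $\text{VCD}(\mathcal{C}) \le 3$. Identifying a rotation from uniformly random examples takes $\Omega(n)$ of them. Repeated halving gives a teaching set of size $\log n$, and it does so for the rotations of any string; this idea underlies deterministic sampling in pattern matching [Vis91]. Here, however, two adjacent positions labeled $1$ and $0$ already determine the rotation.

In this paper, we show that the behavior in Example 2 is general. For every string and every abelian group, a number of examples proportional to the VC dimension determines the translate.

### 1.1 Our Results

Our main result (Theorem 3) is that every translation class satisfies $\text{TD}(\mathcal{C}) = O(\text{VCD}(\mathcal{C}))$. The constant does not depend on the group, its action, or the size of the domain. To our knowledge, the best earlier bounds for these classes were those for arbitrary classes. They are $O(d^2)$ [HWLW17] and $O(d \log(1 + L/d))$ [HS26], where $L$ is the Littlestone dimension, which is unbounded already in Example 2.

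The theorem can also be stated for sets of bounded VC dimension in abelian groups, as studied in [AFZ19, Sis21]. If the translates of a subset $A$ of a finite abelian group have VC dimension $d$, then the stabilizer of $A$ is an intersection of $O(d)$ translates of $A$ and of its complement.

Two extensions follow. A union of $r$ orbits has $\text{RTD} = O(rd)$ (Corollary 8). Thus the rotations of nine strings, or of any fixed number of strings, have a bounded ratio of RTD to VCD however long the strings are. In an infinite abelian group, every finite family of translates has $\text{TD} = O(d)$ (Corollary 9).

The earlier upper bounds repeatedly pass to a smallest nonempty subclass. Our proof instead uses a linear program, which assigns weights to the examples so that the concepts within weighted distance $k$ of the target have VC dimension at most $k$, for every $k$. Commutativity lets us merge many shattered sets into one large set that is almost shattered. By duality, this gives a solution of total weight $O(d)$. We then round the solution in stages whose costs form a convergent series.

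Section 3 shows that the bound is tight up to the constant. It also shows, using the constructions of [CLW26, HS26], that neither the restriction on the number of orbits nor commutativity can be dropped.

## 2 Upper Bound on the Teaching Dimension

In this section, we prove the following theorem. Logarithms are in base two.

**Theorem 3.** *There is an absolute constant $\kappa$ such that every translation class $\mathcal{C}$ satisfies $\text{TD}(\mathcal{C}) \le \kappa \cdot \text{VCD}(\mathcal{C})$.*

A translation class is the orbit of each of its members. Hence Theorem 3 follows from the next lemma, which does not need inverses.

**Lemma 4.** *Let $\mathcal{C}$ be the orbit of $c$ under a commutative monoid $M$, and let $\text{VCD}(\mathcal{C}) = d$. Then $c$ has a teaching set in $\mathcal{C}$ of size at most $\kappa d$.*

Fix $c$ and $M$. We assume $d \ge 1$, since otherwise $|\mathcal{C}| = 1$. For $g \in M$, let
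$$D(g) = \{x : c(x+g) \neq c(x)\}.$$
The family of all sets $D(g)$ is obtained from $\mathcal{C}$ by flipping some coordinates, so it has VC dimension $d$. A teaching set for $c$ is a set that meets every nonempty $D(g)$.

To motivate the proof, recall the argument for intersection-closed classes [Kuh99]. In our notation, suppose that the sets $D(g)$ are closed under union, and let $S$ be a minimal teaching set. For each $x \in S$, some $D(g)$ meets $S$ only in $x$. The unions of these sets shatter $S$, and so $|S| \le d$.

For translates, $D(g+h)$ can be very different from $D(g) \cup D(h)$. We show that a sum does behave like a union when its terms are independent and each is unlikely to change the label of any given point. This condition is the one that appears in fractional block sensitivity [Tal13, GSS16].

Let $\rho : M \to \mathbb{R}_{\ge 0}$ have finite support, and define its *load* at $x$ by
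$$\ell(x) = \sum_{g \,:\, x \in D(g)} \rho(g).$$
Give each $g \in M$ an independent Poisson clock of rate $\rho(g)$. Let $\sigma_s$ be the sum, with multiplicity, of the elements whose clocks ring in the time interval $[0,s]$. The sum of independent copies of $\sigma_s$ and $\sigma_t$ is distributed as $\sigma_{s+t}$.

**Lemma 5.** *Suppose that $\ell(x) \le 1$ for all $x$. Then for every $x$ and every $s \ge 0$,*
$$\Pr[x \in D(\sigma_s)] \le s \tag{1}$$
*and*
$$\Pr[x \in D(\sigma_s)] \le s\,\ell(x) + 8s^2. \tag{2}$$

*Proof.* The label $c(x+\sigma_t)$ changes exactly when the clock of some $g$ rings while the current point lies in $D(g)$. It therefore changes at rate $\ell(x+\sigma_t)$, and
$$\Pr[x \in D(\sigma_s)] \le \int_0^s \mathbb{E}\big[\ell(x+\sigma_t)\big]\, dt. \tag{3}$$
This proves (1).

Next, fix a point $z$ and an element $g$. If neither $z$ nor $z+g$ lies in $D(\sigma_t)$, then $c(z+\sigma_t) = c(z)$ and, by commutativity, $c(z+\sigma_t+g) = c(z+g)$. So (1) gives
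$$\Pr\big[\text{exactly one of } z \text{ and } z+\sigma_t \text{ lies in } D(g)\big] \le 2t. \tag{4}$$

Now fix $x$ and $t > 0$, and let $k = \lceil 1/(8t) \rceil$. Take any $g$ with $x \notin D(g)$, and write $\pi_g = \Pr[x+\sigma_t \in D(g)]$. By (4), $\pi_g \le 2t$. Let $\tau_1, \dots, \tau_k$ be independent copies of $\sigma_t$, and let $B_i$ be the event that

- $x+\tau_i \in D(g)$,
- $x+\tau_j \notin D(g)$ for all $j \neq i$, and
- $x+\tau_1+\dots+\tau_k \in D(g)$.

Condition on a value of $\tau_i$ that satisfies the first requirement. The second requirement fails with probability at most $2(k-1)t$. So does the third, by (4) applied to $z = x+\tau_i$ and the sum of the other $k-1$ terms. Since $4(k-1)t < 1/2$, we get $\Pr[B_i] \ge \pi_g/2$. The events $B_i$ are disjoint, and hence
$$\pi_g \le \frac{2}{k} \Pr[x+\sigma_{kt} \in D(g)] \le 16t \cdot \Pr[x+\sigma_{kt} \in D(g)].$$
Multiply by $\rho(g)$ and sum over all $g$ with $x \notin D(g)$. The remaining elements have total rate $\ell(x)$, so
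$$\mathbb{E}\big[\ell(x+\sigma_t)\big] \le \ell(x) + 16t \cdot \mathbb{E}\big[\ell(x+\sigma_{kt})\big] \le \ell(x) + 16t.$$
Substituting this in (3) proves (2). □

We now set up the linear program. A *cube* $Q$ consists of a nonempty set $Y_Q$ of points and elements $g_A \in M$, one for each $A \subseteq Y_Q$, such that $D(g_A) \cap Y_Q = A$. Its *dimension* is $\dim Q = |Y_Q|$. Its *load* at $x$ is $\ell_Q(x) = \Pr_A[x \in D(g_A)]$, where $A$ is a uniformly random subset of $Y_Q$.

A *weighting* $w$ assigns a nonnegative weight to every point. We write $w(F)$ for the weight of a set $F$ and $|w|$ for the total weight. For a cube $Q$, let
$$w(Q) = \mathbb{E}_A\big[w(D(g_A))\big] = \sum_x w(x)\,\ell_Q(x).$$
We call $w$ a *cover* if $w(Q) \ge \dim Q$ for every cube $Q$. Every cover has the following two properties.

- **(P1)** If the sets $D(g)$, $g \in H$, shatter $Y$, then $w(D(g)) \ge |Y|$ for some $g \in H$. Indeed, these elements contain a cube on $Y$.
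- **(P2)** Every nonempty $D(g)$ has weight at least $2$. Indeed, $0$ and $g$ form a cube of dimension one.

A *packing* $\lambda$ assigns numbers $\lambda_Q \ge 0$ to finitely many cubes so that $\sum_Q \lambda_Q \ell_Q(x) \le 1$ for every $x$. For any real numbers $b_Q$, linear programming duality gives
$$\min\big\{|u| : u \text{ is a weighting with } u(Q) \ge b_Q \text{ for all } Q\big\} = \max_{\text{packings } \lambda} \sum_Q \lambda_Q b_Q. \tag{5}$$
The program on the left is feasible because $\ell_Q = 1/2$ on $Y_Q$.

A packing $\lambda$ defines the rates $\rho(g) = \sum_Q \lambda_Q \Pr_A[g_A = g]$, where $g_A$ refers to the cube $Q$. Their load is $\ell(x) = \sum_Q \lambda_Q \ell_Q(x) \le 1$, so Lemma 5 applies to the associated sums $\sigma_s$. The next lemma says that dimensions add up in such a sum.

**Lemma 6.** *Let $\lambda$ be a packing and let $\Lambda = \sum_Q \lambda_Q \dim Q$. Then $\Lambda \le 2^{12} d$. Moreover, for every cover $w$ and every $0 < s \le 1/64$,*
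$$\mathbb{E}\big[w(D(\sigma_s))\big] \ge s\Lambda/64.$$

*Proof.* We may assume $\lambda \neq 0$. Let $\varphi : M \to \mathbb{R}_{\ge 0}$ be either the constant function $d$ or the function $g \mapsto w(D(g))$. In both cases, for every $k > 0$, the sets $D(g)$ with $\varphi(g) < k$ shatter no set of size at least $k$. In the second case this is (P1). We prove that
$$\mathbb{E}[\varphi(\sigma_s)] \ge s\Lambda/64 \quad \text{for } 0 < s \le 1/64. \tag{6}$$
Both claims follow, the first by taking $\varphi = d$ and $s = 1/64$.

Let $N$ be a Poisson variable with mean $s \sum_Q \lambda_Q$. Draw cubes $Q_1, \dots, Q_N$ independently, with probabilities proportional to $\lambda$. For each $i$, choose a uniformly random $A_i \subseteq Y_{Q_i}$, and let $h_i$ be the element of $Q_i$ indexed by $A_i$. Then $\sigma = h_1 + \dots + h_N$ is distributed as $\sigma_s$.

Let $I = \{(i,y) : i \le N,\ y \in Y_{Q_i}\}$ and $m = |I|$, so that $\mathbb{E}[m] = s\Lambda$. Define strings $\boldsymbol{a}, \boldsymbol{b} \in \{0,1\}^I$ by
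$$a_{i,y} = 1 \iff y \in D(h_i) \iff y \in A_i, \qquad b_{i,y} = 1 \iff y \in D(\sigma).$$
Let $\Delta$ be their Hamming distance.

We first show that $\Delta$ is small. Write $\sigma^{-i}$ for the sum of all $h_j$ with $j \ne i$. By commutativity, $y+\sigma = (y+h_i)+\sigma^{-i}$. Hence $a_{i,y} \neq b_{i,y}$ implies $y+h_i \in D(\sigma^{-i})$. Since $N$ is Poisson, every nonnegative function $F$ satisfies
$$\mathbb{E} \sum_{i \le N} F(\text{draw } i,\ \text{the other draws}) = \mathbb{E}[N] \cdot \mathbb{E}\, F(\text{a fresh draw},\ \text{all } N \text{ draws}).$$
A fresh draw $(Q,h)$ is independent of $\sigma$. So for each $y \in Y_Q$, the event $y+h \in D(\sigma)$ has probability at most $s$ by (1). It follows that
$$\mathbb{E}[\Delta] \le s^2\Lambda. \tag{7}$$

Now condition on $N$ and $Q_1, \dots, Q_N$, and suppose that $m \ge 1$. The string $\boldsymbol{a}$ is uniform in $\{0,1\}^I$. Each $g$ with $\varphi(g) < m/16$ gives a string in $\{0,1\}^I$ whose entry at $(i,y)$ records whether $y \in D(g)$. Let $\mathcal{B}$ be the set of these strings. A set shattered by $\mathcal{B}$ cannot contain two indices with the same point $y$, so it has size less than $m/16$. By Sauer's lemma [Sau72],
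$$|\mathcal{B}| \le \beta, \quad \text{where } \beta = \sum_{j < m/16} \binom{m}{j}.$$
Thus at most $\beta^2$ strings are at distance less than $m/16$ from $\mathcal{B}$. If $m \le 16$, then $\beta = 1$. Otherwise, the entropy bound on binomial sums gives $\beta \le 2^{0.34m}$. In both cases $\beta^2 \le 2^{m-1}$.

With probability at least $1/2$, therefore, $\boldsymbol{a}$ is not one of these strings. In that case either $\Delta \ge m/16$ or $\boldsymbol{b} \notin \mathcal{B}$, and the latter implies $\varphi(\sigma) \ge m/16$. Removing the conditioning, we obtain
$$\mathbb{E}[\varphi(\sigma) + \Delta] \ge \mathbb{E}[m]/32 = s\Lambda/32.$$
Together with (7) and $s \le 1/64$, this proves (6). □

By (5) and Lemma 6, there is a cover of total weight at most $2^{12}d$. Half of it is a fractional teaching set, by (P2). The standard way to round a fractional hitting set is to take an $\varepsilon$-net [BG95, ERS05], but this loses a factor of $d \log d$. We avoid the factor $d$ by using (P1). We avoid the logarithm by rounding in stages, in the spirit of partial coloring [Spe85].

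We use the following consequence of the theorem on relative approximations.

**Fact** ([LLS01, HS11]). *There is an absolute constant $c_0$ with the following property. Let $\nu$ be a probability measure, let $0 < \varepsilon < 1$, and let $\delta \ge 1$. Let $\mathcal{F}$ be a countable family of measurable sets, of VC dimension at most $\delta$, with $\nu(F) \ge \varepsilon$ for all $F \in \mathcal{F}$. Then there is a probability measure $\nu'$, supported on at most $c_0 (\delta/\varepsilon) \log(2/\varepsilon)$ points, such that $\nu'(F) \ge \nu(F)/2$ for all $F \in \mathcal{F}$.*

At each stage the cover has the form $p+u$. The weighting $p$ lives on the points already chosen, and $u$ is the part still to be rounded. The next lemma describes one stage.

**Lemma 7.** *Let $a \ge 20$ be an integer and let $U > 0$. Let $p$ and $u$ be weightings such that $p+u$ is a cover, $|u| \le U$ and $|p| \le 2^{a-14}U$. Then there are weightings $p'$ and $u'$ such that $p'+u'$ is a cover and*
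$$|u'| \le U/2, \qquad |p'| \le 2^{a-5}U, \qquad |\mathrm{supp}(p')| \le |\mathrm{supp}(p)| + 4c_0(a+10)^2 U.$$

*Proof.* Let $w = p+u$, $s = 2^{-a}$ and $\theta = 2^{-a-8}$. We first replace $u$ by a weighting with small support that serves for all heavy sets $D(g)$.

For each $k$ of the form $2^i \theta U$ with $i = 0, 1, 2, \dots$, let
$$\mathcal{F}_k = \big\{D(g) : k < w(D(g)) \le 2k \text{ and } u(D(g)) > k/2\big\}.$$
If $\mathcal{F}_k$ is nonempty, then $k < 2U$. So at most $a+10$ of these families are nonempty.

Consider a nonempty $\mathcal{F}_k$. Its VC dimension is at most $2k$ by (P1), and $2k \ge 2$ by (P2). Apply the Fact with $\nu = u/|u|$, $\delta = 2k$ and $\varepsilon = k/(2U)$. Since $\log(2/\varepsilon) \le \log(4/\theta) = a+10$, we get a probability measure $\nu'_k$ supported on at most $4c_0(a+10)U$ points. Summing over the nonempty families, define
$$q = p + |u| \sum_k \nu'_k.$$
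The support of $q$ has at most $4c_0(a+10)^2U$ points outside the support of $p$. Since $a \ge 20$, we also have
$$|q| \le 2^{a-14}U + (a+10)U \le 2^{a-13}U. \tag{8}$$

We claim that
$$w(D(g)) \le \theta U + 4q(D(g)) \quad \text{for all } g \in M. \tag{9}$$
Let $F = D(g)$ and assume that $w(F) > \theta U$. If $u(F) \le w(F)/2$, then $w(F) \le 2p(F) \le 2q(F)$. Otherwise $F$ belongs to some $\mathcal{F}_k$, and then $q(F) \ge |u|\,\nu'_k(F) \ge u(F)/2 > w(F)/4$. This proves (9).

Because of the term $\theta U$, inequality (9) says nothing about an individual light set. We control the light sets by applying it to their sums. Let $\lambda$ be any packing, and let $\Lambda = \sum_Q \lambda_Q \dim Q$. Using Lemma 6, then (9), and then (2) at every point, we obtain
$$\frac{s\Lambda}{64} \le \mathbb{E}\big[w(D(\sigma_s))\big] \le \theta U + 4\,\mathbb{E}\big[q(D(\sigma_s))\big] \le \theta U + 4s \sum_Q \lambda_Q\, q(Q) + 32 s^2 |q|.$$
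Multiplying by $64/s$ and using (8) gives
$$\sum_Q \lambda_Q \big(\dim Q - 256\, q(Q)\big) \le \frac{64\,\theta U}{s} + 2^{11} s |q| \le \frac{U}{4} + \frac{U}{4}.$$
Set $p' = 256q$. By (5) with $b_Q = \dim Q - p'(Q)$, there is a weighting $u'$ with $|u'| \le U/2$ such that $p'+u'$ is a cover. Finally, $p'$ has the same support as $q$, and $|p'| \le 2^{a-5}U$ by (8). □

We can now finish the proof.

*Proof of Lemma 4.* For $j \ge 0$, let $U_j = 2^{12-j}d$ and $a_j = 20+10j$. We construct covers $p_j+u_j$ with
$$|u_j| \le U_j \quad \text{and} \quad |p_j| \le 2^{a_j-14}U_j.$$
Let $p_0 = 0$, and let $u_0$ be the cover given by (5) and Lemma 6. Given $p_j$ and $u_j$, apply Lemma 7 with $a = a_j$ and $U = U_j$ to get $p_{j+1}$ and $u_{j+1}$. The two conditions are maintained, because $U_j/2 = U_{j+1}$ and $2^{a_j-5}U_j = 2^{a_{j+1}-14}U_{j+1}$.

Stop at the first $J$ with $U_J < 2$. By (P2), every nonempty $D(g)$ satisfies $p_J(D(g)) \ge 2-|u_J| > 0$. Hence the support of $p_J$ is a teaching set for $c$. Its size is at most
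$$\sum_{j \ge 0} 4c_0(a_j+10)^2 U_j = 2^{14}c_0\, d \sum_{j \ge 0} \frac{(30+10j)^2}{2^j} = 3600 \cdot 2^{14} c_0\, d.$$
This proves the lemma with $\kappa = 3600 \cdot 2^{14}c_0$. □

We next turn to classes with several orbits, such as those considered in [CCT16].

**Corollary 8.** *If $\mathcal{C} \subseteq \{0,1\}^n$ is a union of $r$ translation classes and $\text{VCD}(\mathcal{C}) = d$, then $\text{RTD}(\mathcal{C}) \le r\kappa d + r-1$.*

*Proof.* Each of the $r$ classes has VC dimension at most $d$. Let $\mathcal{B} \subseteq \mathcal{C}$ be nonempty, and go through the $r$ classes in turn. If the current one still has a member in $\mathcal{B}$, take a teaching set of size at most $\kappa d$ for that member within its own class. Then delete from $\mathcal{B}$ the concepts that disagree with the member on this set.

At the end, we have used at most $r\kappa d$ examples. The surviving subclass is nonempty and has at most one member from each class. Any survivor can be separated from the others by at most $r-1$ further examples. Thus the original $\mathcal{B}$ has $\text{TS}_{\min}(\mathcal{B}) \le r\kappa d + r-1$. □

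The proof of Lemma 4 also applies to infinite groups.

**Corollary 9.** *Let $A$ be a subset of an abelian group $G$, and suppose that the translates of $A$ have VC dimension $d < \infty$. Then every finite class of translates of $A$, on the domain $G$, has teaching dimension at most $\kappa d$.*

*Proof.* Let $c$ be the target. Write the finite class as $\{c_g : g \in P\}$ with $P$ finite and $0 \in P$, and let $M$ be the countable group generated by $P$. Map each $x \in G$ to $(c(x+g))_{g \in M} \in \{0,1\}^M$, and let $Z$ be the closure of the image in the product topology.

The space $Z$ is compact, and $M$ acts on it by shifts. Label $z \in Z$ by $z(0)$. Then $D(g) = \{z : z(g) \ne z(0)\}$ is both open and closed. Every point of $Z$ agrees with the image of a point of $G$ on any given finite set of coordinates. Hence the sets $D(g)$ have VC dimension at most $d$.

Run the proof of Lemma 4 on $Z$, with finite Borel measures as weightings. Finiteness of the domain and of $M$ was used only in (5), and only in the following form: if $\sum_Q \lambda_Q b_Q \le V$ for all packings, then some $u$ with $|u| \le V$ satisfies $u(Q) \ge b_Q$ for all $Q$.

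This remains true on $Z$. For finitely many cubes, the functions $\ell_Q$ take finitely many joint values, so finite duality gives a suitable $u$. The measures of total mass at most $V$ form a weak-$*$ compact set, and each constraint $u(Q) \ge b_Q$ is closed because $\ell_Q$ is continuous. So all constraints can be satisfied at once.

We obtain at most $\kappa d$ points of $Z$ that meet every nonempty $D(g)$. Replace each of them by a point of $G$ whose image agrees with it on the coordinates in $P$. The result is a teaching set for $c$ in the finite class. □

## 3 Lower Bounds for Classes with Symmetry

In this section, we show that Theorem 3 is tight up to the constant and that its hypotheses are needed. Tightness already holds for rotations.

**Proposition 10.** *For every $d \ge 1$, the rotations of some binary string form a class $\mathcal{C}$ with $\text{VCD}(\mathcal{C}) = d$ and $\text{TD}(\mathcal{C}) \ge d$.*

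*Proof.* Let $n = 2^{d+1}-1$, and let $\alpha$ generate the multiplicative group of the field with $2^{d+1}$ elements. Let $c(i)$ be the trace of $\alpha^i$ over $\mathbb{F}_2$. The rotations of $c$ are the nonzero linear functionals on $\mathbb{F}_2^{d+1}$, evaluated at the nonzero vectors.

Every pattern on $d$ independent vectors is realized by two functionals, at least one of which is nonzero. Since $|\mathcal{C}| < 2^{d+1}$, we get $\text{VCD}(\mathcal{C}) = d$. Fewer than $d$ examples leave at least four functionals, and so at least three concepts. □

Invariance under rotation, with no limit on the number of orbits, does not help the teacher. In particular, the restriction imposed on the SAT solver in [CCT16] loses almost no generality.

**Proposition 11.** *For every class $\mathcal{B} \subseteq \{0,1\}^m$, there is a rotation-invariant class $\mathcal{C}$ with $\text{VCD}(\mathcal{C}) \le \text{VCD}(\mathcal{B})+2$ and $\text{RTD}(\mathcal{C}) \ge \text{RTD}(\mathcal{B})$.*

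*Proof.* Let $n = 2^{m+1}$ and $T = \{2, 4, \dots, 2^m\} \subseteq \mathbb{Z}_n$. Write the concepts of $\mathcal{B}$ on $T$, pad them with zeros, and let $\mathcal{C}$ consist of all their rotations. The padded copy of $\mathcal{B}$ is a subclass of $\mathcal{C}$, which gives the bound on RTD.

The differences of distinct elements of $T$ are all distinct modulo $n$, so two points lie in at most one common rotation of $T$. Suppose that $\mathcal{C}$ shatters $Y$, and let $y, y' \in Y$ be distinct. The concepts that label both $y$ and $y'$ with $1$ shatter $Y \setminus \{y,y'\}$, and they all belong to one rotated copy of $\mathcal{B}$. Hence $|Y|-2 \le \text{VCD}(\mathcal{B})$. □

By [CLW26, Theorem 1.1], for all large $d$ there is a class with $\text{VCD} = d$ and $\text{TS}_{\min} = \Omega(d^2)$. Proposition 11 therefore gives rotation-invariant classes with $\text{RTD} = \Omega(\text{VCD}^2)$.

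Finally, commutativity is needed even for a single orbit. The classes below and their parameters are due to Hanneke and Shaeiri. We add only the observation that they are symmetric.

**Proposition 12.** *For every sufficiently large $m$, there is a class $\mathcal{C}$ with $\text{VCD}(\mathcal{C}) < m^{5/2}$ and $\text{TD}(\mathcal{C}) \ge m^3/2$ that is a single orbit of a finite nilpotent group of permutations of the domain.*

*Proof.* The construction in [HS26, Section 2] builds sets $\mathcal{F}_i$ of functions from a domain $X_i$ to a set of states, one of which is denoted by $\star$. The sets $X_0$ and $\mathcal{F}_0$ have one element each. For $1 \le i \le m^3$, let $V_i$ be the vector space over $\mathbb{F}_3$ with basis $\{e_g : g \in \mathcal{F}_{i-1}\}$, and let $X_i = V_i \times X_{i-1}$. The members of $\mathcal{F}_i$ are, for $u \in V_i$ and $h \in \mathcal{F}_{i-1}$,
$$f_{u,h}(v,x) = \begin{cases} h(x) & \text{if } v = u, \\ \psi_i(g(x)) & \text{if } v = u+e_g, \\ \star & \text{otherwise,} \end{cases}$$
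where $\psi_i$ is a map on the states. The class $\mathcal{C}$ is obtained from $\mathcal{F}_{m^3}$ by reading $\star$ as $1$ and all other states as $0$. For a suitable choice of the maps $\psi_i$, it has the stated parameters [HS26, Propositions 8 and 12].

We show by induction that some $3$-group $\Gamma_i$ of permutations of $X_i$ permutes $\mathcal{F}_i$ transitively. Let $\Gamma_0$ be trivial. An element $\gamma \in \Gamma_{i-1}$ acts on $\mathcal{F}_{i-1}$ by $\gamma h = h \circ \gamma^{-1}$, and it acts linearly on $V_i$ by $\gamma e_g = e_{\gamma g}$. For $b \in V_i$, the permutation
$$(v,x) \mapsto (\gamma v + b,\ \gamma x)$$
carries $f_{u,h}$ to $f_{\gamma u+b,\, \gamma h}$. These permutations form a $3$-group $\Gamma_i = V_i \rtimes \Gamma_{i-1}$, which is transitive on $\mathcal{F}_i$. Every finite $3$-group is nilpotent. □

For infinite groups, no bound at all survives without commutativity. Consider the infinite $q$-regular tree, and let each vertex be the concept that labels a directed edge $1$ when the edge points toward that vertex. This class is one orbit of the automorphism group of the tree and has VC dimension one. Yet $q$ examples are needed to distinguish a vertex from its $q$ neighbors.

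## 4 Conclusion and Open Problem

We have shown that the linear bound proposed by Simon and Zilles, although false in general, holds for the translates of any concept under any abelian group. For these classes it holds for the classical teaching dimension, and it replaces the previous bound of $O(d^2)$. Our constant $\kappa$ is large, and we have not tried to optimize it.

Our results leave a gap between one orbit and arbitrarily many:

*How large can $\text{RTD}(\mathcal{C})/\text{VCD}(\mathcal{C})$ be when $\mathcal{C}$ consists of the rotations of $r$ strings?*

Corollary 8 gives $O(r)$. The classes of [HS26] with ratio $\Omega(d)$ have size doubly exponential in $d^2$, so through Proposition 11 they give only $\Omega(\sqrt{\log\log r})$.

There is a similar gap between Theorem 3 and Proposition 12. The simplest case that we cannot decide is whether the linear bound holds for a single orbit of a nilpotent group of class two.
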